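\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp bounds for Stein estimators in local dependency exponential random graph models}
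\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in a local dependency exponential random graph model relies on the number $K$ of blocks being large relative to the maximal block size $M$. For change statistics bounded by $LM^C$ and parameters in a ball of radius $R$, Fischer, Reinert and Xu proved that the Stein estimator, which coincides with the maximum pseudo-likelihood estimator, is asymptotically normal if $\exp(2RLM^C)M^{14+5C}=o(\sqrt K)$. We show that $M^{2+C}=o(\sqrt K)$ suffices, under fewer assumptions, and that this condition cannot be weakened for the within-block parameter. The result follows from an explicit Wasserstein bound which is linear in the number of parameters and has a matching lower bound. We also obtain a concentration bound of minimax optimal order, and confidence regions which can be computed from the observed network.
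\end{abstract}

\noindent\textbf{Keywords:} Local dependency exponential random graph model; maximum pseudo-likelihood estimation; normal approximation; minimax rate; Stein's method

\section{Introduction}

Exponential random graph models describe a network through statistics such as edge and triangle counts. Since their normalising constants are rarely computable, they are often fitted by maximum pseudo-likelihood \cite{besag,strauss}. The behaviour of this estimator on a single large network is delicate. A central limit theorem for the edge parameter, with the other parameters known, is proved in \cite{deb}, while \cite{msw} shows that joint estimation can be ill-conditioned.

The local dependency exponential random graph model (LERGM) of \cite{sh} restores some independence. The vertices are divided into $K$ blocks of size at most $M$, and the subgraphs within and between blocks are independent. For the maximum likelihood estimator in this model, concentration results are given in \cite{ss20}, and convergence rates and a normal approximation in \cite{stewart}. Rates for pseudo-likelihood estimators under weak dependence appear in \cite{ss26}. There is also a related literature on regression with clustered data, where asymptotic normality is known for growing clusters \cite{xie} and for a growing number of covariates \cite{wang}.

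The closest work to ours is that of Fischer, Reinert and Xu \cite{frx}. They derive the maximum pseudo-likelihood estimator of a LERGM as a Stein estimator. They analyse it on a ball of radius $R$, assuming that one edge changes the statistics by at most $LM^C$. Their Theorem 4.7 bounds the error, with probability $1-1/P$, by a multiple of $PM^{5+C}e^{RLM^C}/\sqrt K$. Their Theorem 4.11 is a Wasserstein bound whose right-hand side still contains moments of the estimator. Their Theorem 4.19 gives asymptotic normality if
\begin{align}\label{eq:old}
 \exp(2RLM^C)\,M^{14+5C}=o(\sqrt K).
\end{align}
Thus $M=o(K^{1/28})$ is required when $C=0$, and $M=O((\log K)^{1/C})$ when $C>0$.

In this paper we determine how large the blocks can be. For the within-block parameter, \eqref{eq:old} can be replaced by
\begin{align}\label{eq:new}
 M^{2+C}=o(\sqrt K),
\end{align}
and for the between-block parameter by $M^{2+C}=o(K)$. Neither condition can be weakened, even under all five assumptions of \cite[Theorem 4.19]{frx}. We need only two of these, namely the bound on the change statistics and a lower bound on the smallest eigenvalue $\Upsilon$ of the covariance of a block's score. For $d$ within-block parameters, our Wasserstein bound is of order $dLM^{2+C}/\sqrt{K\Upsilon}$, up to an exponentially small term. We also reduce the concentration bound to the order $Me^{RLM^C/2}\sqrt{(d+\log P)/K}$, and show that no estimator has a better worst-case order when $d=1$. Smaller powers of $M$ suffice when the edges in a block interact less.

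Two observations drive the proofs. The Stein identity bounds the covariance of the score by a multiple of the expected Hessian, so no uniform lower bound on conditional variances is needed for normal approximation. Moreover, the Taylor remainder and the effect of the boundary of the parameter space are controlled together by one deterministic inequality. This inequality builds on the self-concordance of the logistic loss, an idea due to \cite{bach}; see also \cite{kuch,ob}.

Section \ref{sec:model} sets up the model. Section \ref{sec:stein} defines the estimator and proves the two observations. Section \ref{sec:conv} contains the concentration bound, the normal approximation with two examples, and the lower bounds. Auxiliary results on sums of independent random vectors are proved in the Appendix.

\section{The local dependency exponential random graph model}\label{sec:model}

We identify a graph with its vector $x=(x_m)$ of edge indicators. Let $\Diamond_m^0x$ and $\Diamond_m^1x$ be obtained by setting $x_m$ to $0$ and $1$, and put $\Delta_mf(x)=f(\Diamond_m^1x)-f(\Diamond_m^0x)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semi-definite order. The function $\sigma(t)=1/(1+e^{-t})$ satisfies $e^{-|t|}/4\le\sigma'(t)\le1/4$ and $|\sigma''|\le\sigma'$. The Wasserstein distance $d_{W_1}(U,U')$ is the supremum of $|\E h(U)-\E h(U')|$ over $1$-Lipschitz functions $h$, and $Z_d\sim N(0,I_d)$.

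Let the vertices be partitioned into blocks $A_1,\dots,A_K$, and put $M=\max_k|A_k|$. Denote by $x_{k,l}$ the subgraph between $A_k$ and $A_l$, or within $A_k$ if $k=l$.

\begin{Definition}
Given statistics $s_{k,k}$ with values in $\R^{d_1}$ and $s_{k,l}$, $k<l$, with values in $\R^{d_2}$, the LERGM with parameter $(\beta_W,\beta_B)$ assigns to $x$ a probability proportional to
\[
 \exp\Big(\sum_{k}\langle\beta_W,s_{k,k}(x_{k,k})\rangle+\sum_{k<l}\langle\beta_B,s_{k,l}(x_{k,l})\rangle\Big).
\]
\end{Definition}

The within-block and between-block parts are independent, have separate parameters and have the same form, so we treat them in one notation. From now on $\X=(\X_1,\dots,\X_\kappa)$ is either of the two families of independent subgraphs. The $i$th subgraph has edge labels $E_i$ and statistic $s_i$. With $s=\sum_is_i$, the law of $\X$ is proportional to $\exp\langle\bs,s(x)\rangle$, where $\bs\in\R^d$. The following is in force throughout.

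\begin{Assumption}\label{ass:growth}
The numbers $N\ge1$ and $D>0$ satisfy $|E_i|\le N$ and $\|\Delta_ms(x)\|\le D$ for all $i$, $m$ and $x$.
\end{Assumption}

This is \cite[Assumption 4.4]{frx}, with the following translation.
\[
\begin{array}{l|cccc}
 &\kappa&N&D&d\\ \hline
\text{within blocks}&K&\binom M2&L_WM^{C_W}&d_1\\[2pt]
\text{between blocks}&\binom K2&M^2&L_BM^{C_B}&d_2
\end{array}
\]

\section{Stein's method of moments}\label{sec:stein}

Write $z_m=\Delta_ms(\X)$. Applying the Glauber Stein operator of \cite{rr} to the test function $s$, as in \cite{frx}, gives the estimating function
\[
 g(\beta)=\sum_m z_m\big(\sigma(\langle\beta,z_m\rangle)-X_m\big).
\]
It is the gradient of the negative log pseudo-likelihood $G$, which is convex with Hessian $\cG$:
\[
 G(\beta)=\sum_m\Big(\log\big(1+e^{\langle\beta,z_m\rangle}\big)-X_m\langle\beta,z_m\rangle\Big),\qquad
 \cG(\beta)=\sum_m\sigma'(\langle\beta,z_m\rangle)z_mz_m^\top .
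\]

\begin{Definition}
Let $\Theta\subset\R^d$ be closed and convex, with $\bs\in\Theta$. A Stein estimator $\bh$ is a minimiser of $G$ over $\Theta$, with ties broken by any fixed rule.
\end{Definition}

We allow $\Theta=\R^d$. The convergence analysis in \cite{frx} concerns the ball $B_R=\{\beta:\|\beta\|\le R\}$.

An omitted argument of $g$ or $\cG$ stands for $\bs$, and a subscript $i$ restricts the sum to $m\in E_i$. Put $H=\E\cG$ and $V=\E[gg^\top]$, and define $H_i$ and $V_i$ likewise. As in \cite{frx}, we standardise by $Q=V^{-1/2}H$ and set
\[
 \xi=\min_i\lmin\Big(\sum_{m\in E_i}\E[z_mz_m^\top]\Big),\qquad \Upsilon=\min_i\lmin(V_i).
\]

Given the other edge indicators $\X_{-m}$, the variable $X_m$ has mean $p_m=\sigma(\langle\bs,z_m\rangle)$ and variance $w_m=p_m(1-p_m)$. Hence $\E[(X_m-p_m)F\mid\X_{-m}]=w_m\Delta_mF$ for every function $F$ of $\X$. For $\R^d$-valued $F$ this gives the Stein identity
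\begin{align}\label{eq:stein}
 \E\langle g_i,F\rangle=-\sum_{m\in E_i}\E\big[w_m\langle z_m,\Delta_mF\rangle\big].
\end{align}
In particular the $g_i$ are centred, and $V=\sum_iV_i$ by independence. We record that
\begin{align}\label{eq:eig}
 v:=\lmin(V)\ge\kappa\Upsilon,\qquad \lmin(H_i)\ge\tfrac14\xi e^{-\|\bs\|D}.
\end{align}
For a unit vector $u$, the values of $\langle u,s_i\rangle$ lie in an interval of length $|E_i|D$. So \eqref{eq:stein} also gives
\begin{align}\label{eq:cov}
 u^\top H_iu=-\mathrm{Cov}(\langle u,g_i\rangle,\langle u,s_i\rangle)\le\tfrac12|E_i|D\,(u^\top V_iu)^{1/2}.
\end{align}
Our results rest on a comparison in the opposite direction.

\begin{Definition}
A number $\Gamma\in[1,N]$ is an \emph{interaction bound} if $V\preceq\Gamma H$, and $\|\Delta_mg\|\le2\Gamma D$ for all $m$ and all graphs.
\end{Definition}

\begin{Lemma}\label{lem:gamma}
\begin{itemize}
\item[(i)] If $\Gamma\in[1,N]$ and every $z_m$ depends on at most $\Gamma-1$ edge indicators, then $\Gamma$ is an interaction bound. In particular, $N$ is always an interaction bound.
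\item[(ii)] Suppose that $\Upsilon>0$ and $\sum_{m'\ne m}\|\Delta_m\Delta_{m'}s(x)\|\le J$ for all $m$ and $x$. Put $D'=D+J(1+\|\bs\|D/4)$. Then $\min\{N,\max\{D'/D,\,ND'^2/(4\Upsilon)\}\}$ is an interaction bound.
\end{itemize}
\end{Lemma}

\begin{proof}
For (i) we use the orthogonality of conditionally centred terms, as in \cite{cj}. Call $m$ and $m'$ adjacent if $m=m'$ or $\Delta_m\Delta_{m'}s\not\equiv0$. This relation is symmetric, and each label is adjacent to at most $\Gamma$ labels. Let $\zeta_m=\langle u,z_m\rangle(X_m-p_m)$. If $m$ and $m'$ are not adjacent, then $\zeta_{m'}$ is a function of $\X_{-m}$, and so $\E[\zeta_m\zeta_{m'}]=0$. Therefore
\[
 u^\top Vu\le\sum_{m,m'\text{ adjacent}}\tfrac12\big(\E\zeta_m^2+\E\zeta_{m'}^2\big)\le\Gamma\sum_m\E\zeta_m^2=\Gamma\,u^\top Hu.
\]
Changing $X_m$ affects at most $\Gamma$ summands of $g$, each by at most $2D$.

For (ii), changing $X_m$ alters the $m$th summand of $g$ by at most $D$. For $m'\ne m$ it alters the $m'$th summand by at most $(1+\|\bs\|D/4)\|\Delta_mz_{m'}\|$. Thus $\|\Delta_mg\|\le D'$. For a unit vector $u$, apply \eqref{eq:stein} with $F=\langle u,g\rangle u$ and sum over $i$. The Cauchy--Schwarz inequality gives $(u^\top Vu)^2\le(u^\top Hu)\,\kappa ND'^2/4$. Now divide by $u^\top Vu\ge\kappa\Upsilon$.
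\end{proof}

In a \emph{Markov graph}, $z_m$ depends only on the edges which share a vertex with $m$. This covers stars, triangles and functions of the form $\sum_af(\deg a)$. For such models $\min\{N,2M\}$ is an interaction bound.

From now on $\Gamma$ is an interaction bound. When $v>0$ we put
\begin{align}\label{eq:eps}
 \eps=D\sqrt{\frac{N\Gamma}{v}}\le\frac{ND}{\sqrt{\kappa\Upsilon}}.
\end{align}
The next argument is a vector form of the moment method of \cite{chatterjee}.

\begin{Lemma}\label{lem:fourth}
If $v>0$, the vectors $Y_i=V^{-1/2}g_i$ satisfy $\sum_i\E\|Y_i\|^4\le3d\eps^2$.
\end{Lemma}

\begin{proof}
The derivative of $\phi(y)=\|y\|^2y$ has operator norm $3\|y\|^2$, which is convex in $y$. Hence $\|\phi(y)-\phi(y')\|\le\frac32(\|y\|^2+\|y'\|^2)\|y-y'\|$. Since $w_m\le\min\{p_m,1-p_m\}$,
\[
 w_m\big(\|Y_i(\Diamond_m^0\X)\|^2+\|Y_i(\Diamond_m^1\X)\|^2\big)\le\E\big[\|Y_i\|^2\mid\X_{-m}\big].
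\]
Thus \eqref{eq:stein} with $F=V^{-1/2}\phi(Y_i)$ yields
\[
 \E\|Y_i\|^4\le N\cdot\frac{D}{\sqrt v}\cdot\frac32\cdot\frac{2\Gamma D}{\sqrt v}\,\E\|Y_i\|^2=3\eps^2\,\E\|Y_i\|^2 .
\]
Finally, $\sum_i\E\|Y_i\|^2=d$.
\end{proof}

We turn to existence, uniqueness and linearisation of the estimator. Suppose that $H\succeq\lambda I_d$ with $\lambda>0$. Write $\|\delta\|_H=\|H^{1/2}\delta\|$ and define
\begin{align}\label{eq:omega}
 S=\|H^{-1/2}g\|,\qquad \Phi=\|(\cG-H)H^{-1/2}\|_F,\qquad \Xi=\Phi+DS,\qquad \Omega=\{\Xi\le\sqrt\lambda/2\}.
\end{align}

\begin{Proposition}\label{prop:det}
Write $\delta=\bh-\bs$.
\begin{itemize}
\item[(i)] Every Stein estimator satisfies $\|\delta\|_H\le S+\Xi\|\delta\|$.
\item[(ii)] On $\Omega$ the Stein estimator exists and is unique, with $\|\delta\|_H\le2S$ and $\|\delta\|\le1/D$.
\item[(iii)] Suppose that
\begin{align}\label{eq:interior}
 \{\beta:\|\beta-\bs\|\le1/D\}\subset\Theta.
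\end{align}
Then every Stein estimator satisfies $\|H\delta+g\|\le\Xi\|\delta\|_H$. Moreover, $g(\bh)=0$ on $\Omega$.
\end{itemize}
\end{Proposition}

\begin{proof}
From $|\sigma''|\le\sigma'$ we get $|\sigma'(a+y)-\sigma'(a)|\le|\sigma(a+y)-\sigma(a)|$. Integrating over $y$ between $0$ and $u$ gives, for all real $a$ and $u$,
\begin{align}\label{eq:sigma}
 |\sigma(a+u)-\sigma(a)-\sigma'(a)u|\le u\big(\sigma(a+u)-\sigma(a)\big).
\end{align}
For the moment let $\delta\in\R^d$ be arbitrary, and set
\[
 r=g(\bs+\delta)-g-\cG\delta,\qquad \Lambda=\langle g(\bs+\delta)-g,\delta\rangle,\qquad \gamma=-\langle g(\bs+\delta),\delta\rangle .
\]
Apply \eqref{eq:sigma} with $a=\langle\bs,z_m\rangle$ and $u=\langle\delta,z_m\rangle$, and sum over $m$. This gives the first of the relations
\begin{align}\label{eq:rem}
 \|r\|\le D\Lambda,\qquad \Lambda+\gamma=-\langle g,\delta\rangle\le S\|\delta\|_H .
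\end{align}
By the definition of $r$,
\begin{align}\label{eq:expansion}
 H\delta+g=g(\bs+\delta)-r-(\cG-H)\delta,\qquad\text{and}\qquad \|(\cG-H)\delta\|\le\Phi\|\delta\|_H.
\end{align}
If $\gamma\ge0$, then $\Lambda\le S\|\delta\|_H$, and taking the scalar product with $\delta$ in \eqref{eq:expansion} gives
\begin{align}\label{eq:basic}
 \|\delta\|_H^2=\Lambda-\langle r+(\cG-H)\delta,\delta\rangle\le\big(S+\Xi\|\delta\|\big)\|\delta\|_H .
\end{align}
A minimiser over $\Theta$ satisfies $\langle g(\bh),\beta-\bh\rangle\ge0$ for all $\beta\in\Theta$. The choice $\beta=\bs$ shows that $\gamma\ge0$ at $\delta=\bh-\bs$, which proves (i).

On $\Omega$ we have $\Xi\|\delta\|\le\|\delta\|_H/2$. By \eqref{eq:basic}, $\gamma\ge0$ then forces $\|\delta\|_H\le2S$, and hence $\|\delta\|\le2S/\sqrt\lambda\le1/D$. So outside the ellipsoid $\|\delta\|_H\le2S$ the function $G$ increases strictly along rays from $\bs$. As $\Theta$ is closed and convex, the minimum over $\Theta$ is attained in this ellipsoid. Also $\|H^{-1/2}(\cG-H)H^{-1/2}\|_F\le1/2$ on $\Omega$. Thus $\cG$ is invertible, the $z_m$ span $\R^d$, and $G$ is strictly convex. This proves (ii).

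For (iii), if $g(\bh)\ne0$, take $\beta=\bs-g(\bh)/(D\|g(\bh)\|)$ in the optimality condition. It follows that $\|g(\bh)\|\le D\gamma$ in all cases. By \eqref{eq:rem},
\[
 \|g(\bh)\|+\|r\|\le D(\gamma+\Lambda)\le DS\|\delta\|_H,
\]
and \eqref{eq:expansion} gives the inequality. Finally, on $\Omega$ the minimiser over $\R^d$ lies in $\Theta$, by (ii) and \eqref{eq:interior}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

The bounds in this section hold for a single model. Limits refer to a sequence of models in which every quantity, including $d$ and $\bs$, may vary unless stated otherwise. We suppress the index of the sequence.

\subsection{Concentration bounds}\label{sec:conc}

\begin{Theorem}\label{thm:conc}
Let $H\succeq\lambda I_d$ with $\lambda>0$, and let $t>0$ satisfy $80ND^2(d+t)\le\lambda$. With probability at least $1-2e^{-t}$, the Stein estimator exists, is unique and satisfies
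\[
 \|\bh-\bs\|\le5\sqrt{\frac{\Gamma(d+t)}{\lambda}}+\frac{8NDt}{\lambda}\le6\sqrt{\frac{N(d+t)}{\lambda}} .
\]
If $\Theta\subset B_R$, the last bound on $\|\bh-\bs\|$ holds with this probability for every $t>0$, after replacing $6$ by $6\max\{1,3RD\}$.
\end{Theorem}

\begin{proof}
On the event in Lemma \ref{lem:tail}(ii) we have $\Xi/\sqrt\lambda\le\frac32(\sqrt{6/80}+4/80)<\frac12$, so $\Omega$ occurs. Proposition \ref{prop:det}(ii) gives $\|\bh-\bs\|\le2S/\sqrt\lambda$, and the bound on $S$ yields the first inequality. The second follows from $\Gamma\le N$ and $NDt/\lambda\le\sqrt{Nt/(80\lambda)}$. If $\Theta\subset B_R$ and $80ND^2(d+t)>\lambda$, then $\|\bh-\bs\|\le2R\le18RD\sqrt{N(d+t)/\lambda}$.
\end{proof}

\begin{Remark}
If $\|\bs\|\le R$ and $\xi>0$, then \eqref{eq:eig} allows $\lambda=\kappa\xi e^{-RD}/4$. Provided that $320ND^2e^{RD}(d+t)\le\kappa\xi$, the bound becomes
\begin{align}\label{eq:concsource}
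 \|\bh-\bs\|\le12\sqrt{\frac{Ne^{RD}(d+t)}{\kappa\xi}} .
\end{align}
Within blocks, the error is then at most $9Me^{RL_WM^{C_W}/2}\sqrt{(d_1+\log(2P))/(K\xi)}$ with probability $1-1/P$. Compared with \cite[Theorem 4.7]{frx}, the exponent is halved, $M^{5+C_W}$ becomes $M$, and $P$ becomes $\sqrt{\log(2P)}$. Between blocks, $K^{-1/2}$ also becomes $K^{-1}$. Proposition \ref{prop:minimax} shows that the remaining exponential factor is necessary when only $\xi$ is bounded below.
\end{Remark}

\subsection{Asymptotic normality}\label{sec:normal}

The following theorem is our main result. It involves neither $\xi$ nor a lower bound on the $w_m$.

\begin{Theorem}\label{thm:wass}
Suppose that $v>0$ and that \eqref{eq:interior} holds. Let $\eps$ be as in \eqref{eq:eps}, and define $\Omega$ by \eqref{eq:omega} with $\lambda=v/\Gamma$.
\begin{itemize}
\item[(i)] We have $\Prob(\Omega^c)\le\min\{9d\eps^2,\,2e^{d-1/(80\eps^2)}\}$. On $\Omega$ the Stein estimator exists, is unique and solves $g(\bh)=0$, and
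\[
 d_{W_1}\big(\one_\Omega\,Q(\bh-\bs),Z_d\big)\le19\,d\eps .
\]
\item[(ii)] If $\Theta\subset B_R$, then every Stein estimator satisfies
\[
 d_{W_1}\big(Q(\bh-\bs),Z_d\big)\le16\,d\eps+\frac{RND^2}{\sqrt v}\min\big\{5d,\;400\,e^{d-1/(100\eps^2)}\big\}.
\]
\end{itemize}
\end{Theorem}

\begin{Remark}\label{rem:wass}
The choice $\Gamma=N$ is always available. It gives $\eps=ND/\sqrt v$, so that
\[
 \eps\le\frac{L_WM^{2+C_W}}{2\sqrt{K\Upsilon}}\quad\text{within blocks},\qquad
 \eps\le\frac{2L_BM^{2+C_B}}{K\sqrt{\Upsilon}}\quad\text{between blocks}.
\]
The bound in (ii) is then at most $(16+5RD)d\eps$. It is at most $17d\eps$ as soon as
\begin{align}\label{eq:range}
 \eps^2\big(d+\log(1+RD)\big)\le10^{-3}.
\end{align}
Condition \eqref{eq:interior} costs nothing in the setting of \cite{frx}. There $\bs$ is a fixed interior point of $B_R$, and it suffices to enlarge $L_W$ or $L_B$ to at least $1/(R-\|\bs\|)$.
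\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:wass}]
As $H\succeq V/\Gamma$, the choice $\lambda=v/\Gamma$ is permitted. With it, the number $\eta$ in Lemma \ref{lem:tail} equals $\eps$. That lemma and Proposition \ref{prop:det} give the claims about $\Omega$.

Let $W=-V^{-1/2}g$ and $\delta=\bh-\bs$. By Lemmas \ref{lem:fourth} and \ref{lem:clt},
\begin{align}\label{eq:linear}
 d_{W_1}(W,Z_d)\le7\sqrt3\,d\eps\le13\,d\eps .
\end{align}
Since $Q\delta-W=V^{-1/2}(H\delta+g)$, Proposition \ref{prop:det} gives $\|Q\delta-W\|\le2\Xi S/\sqrt v$ on $\Omega$. By Lemma \ref{lem:tail}(i) and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:XiS}
 \frac{2\,\E[\Xi S]}{\sqrt v}\le\frac{2}{\sqrt v}\cdot\frac32D\sqrt{Nd}\cdot\sqrt{\Gamma d}=3\,d\eps .
\end{align}
Moreover $\E[\|W\|\one_{\Omega^c}]\le\sqrt{d\,\Prob(\Omega^c)}\le3d\eps$. Hence $\E\|\one_\Omega Q\delta-W\|\le6d\eps$, and (i) follows.

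In (ii) we have $\|\delta\|\le2R$. Parts (i) and (iii) of Proposition \ref{prop:det} therefore give
\begin{align}\label{eq:off}
 \|H\delta+g\|\le\Xi S+2R\,\Xi^2
\end{align}
for every realisation. We use this only on $\Omega^c$, and obtain
\[
 \sqrt v\,\|Q\delta-W\|\le2\,\Xi S+2R\,\Xi^2\one_{\Omega^c}.
\]
Take expectations and apply \eqref{eq:linear}, \eqref{eq:XiS} and parts (i) and (iii) of Lemma \ref{lem:tail}.
\end{proof}

The matrix $Q$ is usually not computable. The next theorem therefore also covers standardisation by $\cG(\bh)$ and $\hat V=\sum_ig_i(\bh)g_i(\bh)^\top$, which are functions of the observed network.

\begin{Theorem}\label{thm:clt}
Consider a sequence of models satisfying \eqref{eq:interior} and $d\eps\to0$. With probability tending to one, $\bh$ exists and is unique, and $\hat V$ is invertible. If $d$ is fixed, then
\[
 Q(\bh-\bs)\xrightarrow{D}N(0,I_d).
\]
Whether or not $d$ is fixed,
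\[
 \sup_{x\ge0}\Big|\Prob\big(\|\hat V^{-1/2}\cG(\bh)(\bh-\bs)\|^2\le x\big)-\Prob(\chi^2_d\le x)\Big|\to0 .
\]
\end{Theorem}

\begin{proof}
The claims not involving $\hat V$ follow from Theorem \ref{thm:wass}(i). For the others we work on $\Omega$, where $g(\bh)=0$ and $\Lambda\le2S^2$ by \eqref{eq:rem}. Applying \eqref{eq:sigma} with $a=\langle\bh,z_m\rangle$ and $u=-\langle\delta,z_m\rangle$ gives $\|g+\cG(\bh)\delta\|\le D\Lambda$. As $\E S^2\le\Gamma d$, it follows that
\[
 \|V^{-1/2}\cG(\bh)\delta-W\|\le2DS^2/\sqrt v=O_\Prob(d\eps).
\]
Let $U$ and $\hat U$ be the matrices with columns $V^{-1/2}g_i$ and $V^{-1/2}g_i(\bh)$. By independence and Lemma \ref{lem:fourth}, $\E\|UU^\top-I_d\|_F^2\le3d\eps^2$. Since $0\le\sigma'\le1/4$,
\[
 \|\hat U-U\|_F^2\le\frac{ND^2}{v}\sum_m\big(\sigma(\langle\bh,z_m\rangle)-p_m\big)^2\le\frac{ND^2\Lambda}{4v}=O_\Prob(d\eps^2).
\]
So all eigenvalues of $\hat U\hat U^\top=V^{-1/2}\hat VV^{-1/2}$ are $1+O_\Prob(\sqrt d\,\eps)$, uniformly. Using $\|W\|=O_\Prob(\sqrt d)$,
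\[
 \|\hat V^{-1/2}\cG(\bh)\delta\|=\|(\hat U\hat U^\top)^{-1/2}V^{-1/2}\cG(\bh)\delta\|=\|W\|+O_\Prob(d\eps).
\]
By \eqref{eq:linear}, $d_{W_1}(\|W\|,\|Z_d\|)\to0$. The claim follows because the density of $\|Z_d\|$ is bounded uniformly in $d$.
\end{proof}

\begin{Remark}
For fixed $d$, each of the following implies $d\eps\to0$.
\begin{itemize}
\item[(i)] $\Upsilon$ is bounded below, and $M^{2+C_W}=o(\sqrt K)$ within blocks or $M^{2+C_B}=o(K)$ between blocks. This gives the conclusion of \cite[Theorem 4.19]{frx} without Assumptions 4.5 and 4.18 of that paper, and with or without the compactness in its Assumption 4.2.
\item[(ii)] The model is a Markov graph, and (i) holds with the exponents $3/2+C_W$ and $3/2+C_B$.
\item[(iii)] $N^2D^2e^{\|\bs\|D}=o(\xi\sqrt\kappa)$. Indeed, \eqref{eq:eig} and \eqref{eq:cov} give $\sqrt\Upsilon\ge\xi e^{-\|\bs\|D}/(2ND)$. So under \eqref{eq:old}, either one of the two eigenvalue assumptions of \cite{frx} is enough.
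\item[(iv)] Lemma \ref{lem:gamma}(ii) applies with fixed $D$, $J$ and $\bs$, the ratio $\Upsilon/N$ is bounded below, and $\kappa\to\infty$. Then $\Gamma$ is bounded and $\eps=O(\kappa^{-1/2})$, with no restriction on $M$.
\end{itemize}
\end{Remark}

As noted in \cite{frx}, a lower bound on $\Upsilon$ can be hard to verify when the blocks grow. We prove one for two within-block models with dependent edges.

\begin{Example}[Edges and 2-stars]
As in \cite[Example 4.6(ii)]{frx}, let $s_i$ be the number $\mathcal E$ of edges plus the number of 2-stars, in a block with $q\ge2$ vertices. Equivalently, $s_i=\frac12\sum_a(\deg a)^2$. We may take $D=2M$ and $\Gamma\le2M$.

Let $\bs\le0$, so that $w_m\ge p_m/2$. By \eqref{eq:stein}, with sums over $E_i$,
\[
 -\E[g_i\mathcal E]=\sum_m\E[w_mz_m]\ge\tfrac12\sum_m\E[X_mz_m]\ge\tfrac12\E s_i .
\]
Also $\mathcal E\le s_i$ and $\mathcal E^2\le qs_i/2$. The Cauchy--Schwarz inequality thus gives $V_i\ge\E s_i/(2q)\ge\mu/4$, where $\mu$ is the expected degree. Since $\E z_m\le1+2\mu$ and $\sigma$ is convex on $(-\infty,0]$, we have $\mu\ge\E p_m\ge\sigma(\bs(1+2\mu))$. Treating $\mu\le1$ and $\mu>1$ separately shows that $\mu\ge\sigma(3\bs)$. Hence
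\[
 \Upsilon\ge\tfrac14\sigma(3\bs),\qquad \eps\le\frac{4M^{5/2}}{\sqrt{K\sigma(3\bs)}} .
\]
For fixed $\bs\le0$ the estimator is therefore asymptotically normal when $M=o(K^{1/5})$, whereas \eqref{eq:old} requires $M=O(\log K)$.
\end{Example}

\begin{Example}[Edges and triangles]
In a block with $q\ge3$ vertices, let $s_i$ consist of the number of edges and $1/q$ times the number of triangles. Then $D=\sqrt2$. Fix any $\bs\in\R^2$, and let $c$ denote positive constants depending only on $\bs$. We claim that $\Upsilon\ge c$, so that $\eps=O(M^{3/2}/\sqrt K)$ at every parameter value.

Let $u$ be a unit vector and $F=\langle u,g_i\rangle$. If $|u_1|\ge2|u_2|$, then $|\langle u,z_m\rangle|\ge1/\sqrt5$. Thus $u^\top H_iu\ge c|E_i|$, and \eqref{eq:cov} gives $\E F^2\ge c$.

Otherwise $|u_2|\ge1/\sqrt5$. For the edge set $T$ of a triangle, let $\Delta_T=\prod_{m\in T}\Delta_m$. Let $\psi_T$ be $\prod_{m\in T}(2X_m-1)$ divided by the conditional probability of the observed configuration on $T$ given all other edges. Then $|\psi_T|\le1/c$, and $\E[\psi_Tf]=\E\Delta_Tf$ for every $f$. If $m\notin T$, some edge of $T$ shares no vertex with $m$, so $\Delta_T$ annihilates the $m$th summand of $F$. Each $m\in T$ contributes $-u_2/q$. Hence $\E[\psi_TF]=-3u_2/q$.

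If $T$ and $T'$ are edge-disjoint, some edge of $T$ shares no vertex with $T'$. Then $\Delta_T\psi_{T'}=0$, so $\E[\psi_T\psi_{T'}]=0$. A greedy choice provides $cq^2$ edge-disjoint triangles, and Bessel's inequality gives $\E F^2\ge cq^2(u_2/q)^2\ge c$.
\end{Example}

\subsection{Lower bounds}\label{sec:lower}

We now show that the results with $\Gamma=N$ are optimal over the class of models in Assumption \ref{ass:growth}. We make no such claim for subclasses, such as Markov graphs. Each construction uses $\kappa$ subgraphs with $N$ edge labels, so it applies both within and between blocks.

The first result matches \eqref{eq:concsource} for $d=1$ up to a numerical factor, and applies to all estimators.

\begin{Proposition}\label{prop:minimax}
Let $RD\ge1$ and $2^{-N}\le\xi_0/(ND^2)\le1/4$. There is a model with $d=1$ which satisfies Assumption \ref{ass:growth} and has $\xi\ge\xi_0$ for all $\bs\ge0$, with the following property. For every estimator $\tilde\beta$ and every $t>0$ with $ND^2e^{RD}t\le\kappa\xi_0$,
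\[
 \sup_{0<\bs<R}\Prob_{\bs}\bigg(|\tilde\beta-\bs|\ge\frac16\sqrt{\frac{Ne^{RD}t}{\kappa\xi_0}}\bigg)\ge\frac14e^{-t}.
\]
\end{Proposition}

\begin{proof}
Choose a set $\mathcal O$ of $\lceil2^N\xi_0/(ND^2)\rceil$ configurations with an odd number of edges. Then $\pi=2^{-N}|\mathcal O|$ satisfies $\xi_0\le ND^2\pi\le2\xi_0$ and $\pi\le1/2$. Let $s_i=-D\one_{\mathcal O}$. For $\beta\ge0$, each configuration outside $\mathcal O$ has probability at least $2^{-N}$. Changing any edge of a configuration in $\mathcal O$ leads outside $\mathcal O$. Hence $\E z_m^2\ge D^2\pi$ for every $m$, and $\xi\ge\xi_0$.

For $\beta\in(R-1/D,R)$, the Fisher information is at most
\[
 \kappa D^2\,\Prob_\beta(\X_1\in\mathcal O)\le2\kappa D^2\pi e^{-\beta D}\le4e\,\kappa\xi_0e^{-RD}/N .
\]
This interval contains two points at distance $\frac13\sqrt{Ne^{RD}t/(\kappa\xi_0)}\le1/(3D)$. The Kullback--Leibler divergence between the corresponding laws is at most $2et/9\le t$. The two-point bound \cite[Theorem 2.2]{tsybakov} states that every test between such laws has an error probability of at least $e^{-t}/4$. Apply it to the test which selects the point closer to $\tilde\beta$.
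\end{proof}

The other two constructions use the following computation. Let $y\in\{0,1\}$ be the parity of the number of edges present among $k$ given labels. Suppose that $s$ depends on these edges only through a summand $ay$, with $a\in\R^d$. For each of these labels, $(z_m,X_m)$ equals $(a,y)$ or $(-a,1-y)$. Their total contribution to $g(\beta)$ is therefore
\begin{align}\label{eq:parity}
 k\,a\big(\sigma(\langle\beta,a\rangle)-y\big).
\end{align}
The next result matches the upper bound $17d\eps$ of Remark \ref{rem:wass}, including its dependence on $d$ in the range $d\le N$.

\begin{Proposition}\label{prop:wasslower}
Let $N\ge3$ and $2\le d\le N$, and let $\kappa$ be a multiple of $d-1$. Let $0<v\le\kappa D^2/10$ and $\eps=ND/\sqrt v$. There is a model satisfying Assumption \ref{ass:growth} with $\lmin(V)=v$ for which
\[
 d_{W_1}\big(Q(\bh-\bs),Z_d\big)\ge d\eps/700
\]
whenever $\Theta=B_R$ satisfies \eqref{eq:interior} and \eqref{eq:range}. For $d=2$ the subgraphs are identically distributed, $v=\kappa\Upsilon$ and $\xi\ge D^2$.
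\end{Proposition}

\begin{proof}
Multiplying $s$ by a constant and dividing $\bs$ and $R$ by it changes none of $\eps$, $RD$ and $Q(\bh-\bs)$. So assume $D=\sqrt2$. Put $w=v/(2\kappa)\le1/10$, choose $\theta\le-2$ with $\sigma'(\theta)=w$, and let $b=\sqrt{8w/(N-2)}\le1$.

Index the coordinates by $0,\dots,d-1$, and split the subgraphs into $d-1$ groups of size $n=\kappa/(d-1)$. In each subgraph, single out two edge indicators $x_+$ and $x_-$, and let $y$ be the parity of the other $N-2$. In group $j\ge1$ take
\[
 s_i=(e_0+e_j)x_++(e_0-e_j)x_-+b\,e_jy,\qquad\text{and let}\quad\bs=\theta e_0 .
\]
At $\bs$ all edges are independent and the parities are uniform. By \eqref{eq:parity}, $\cG=H$ is deterministic, and $H$ and $V$ are diagonal with
\[
 H_{00}=V_{00}=2\kappa w=v,\qquad H_{jj}=4nw,\qquad V_{jj}=2nw(N-1)\ge v .
\]
In particular $\Xi=DS$ and $\E S^2=1+(d-1)(N-1)/2\ge dN/6$. The assertions for $d=2$ are immediate. We show that the $0$th coordinate of $\delta=\bh-\bs$ is biased.

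Take $\Omega$ as in Theorem \ref{thm:wass} with $\Gamma=N$. On $\Omega$ we have $H\delta+g=-r$ by \eqref{eq:expansion}, and $|\langle\delta,z_m\rangle|\le1$ for all $m$. On $[\theta-1,\theta+1]$ we have $\sigma''\ge e^{-1}w\tanh(1/2)\ge w/6$. Taylor's formula gives
\[
 r_0\ge\frac{nw}{12}\sum_{j\ge1}\big((\delta_0+\delta_j)^2+(\delta_0-\delta_j)^2\big)\ge\frac{\|\delta\|_H^2}{24}.
\]
Furthermore $-g=\int_0^1\cG(\bs+u\delta)\,du\;\delta$, and $0\preceq\cG(\bs+u\delta)\preceq e^uH$. Hence $S\le(e-1)\|\delta\|_H$, and so $r_0\ge S^2/72$ on $\Omega$.

Let $\omega=200e^{d-1/(100\eps^2)}$. Lemma \ref{lem:tail}(iii) and \eqref{eq:off} give
\[
 \E[S^2\one_{\Omega^c}]\le N\omega,\qquad \E\big[\|H\delta+g\|\one_{\Omega^c}\big]\le(1+2RD)ND\omega .
\]
As $\E g=0$, we conclude that
\[
 -\E(Q\delta)_0\ge\frac1{\sqrt v}\Big(\frac{dN/6-N\omega}{72}-(1+2RD)ND\omega\Big)\ge\eps\Big(\frac d{611}-2(1+RD)\omega\Big).
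\]
By \eqref{eq:range}, $2(1+RD)\omega\le400e^{-9d}<10^{-5}$. The test function $h(x)=-x_0$ now gives the claim.
\end{proof}

Finally, convergence in distribution itself can fail as soon as $ND/\sqrt\kappa$ does not tend to zero.

\begin{Proposition}\label{prop:threshold}
Fix $L,R>0$. Consider sequences $\kappa\to\infty$, $N\to\infty$ and $D\ge L$ with $\inf ND/\sqrt\kappa>0$. There are models satisfying Assumption \ref{ass:growth} with $d=1$, $\bs=0$, $\Theta=B_R$, $\xi\ge L^2$ and $\Upsilon\ge L^2/4$, for which $\Prob(g(\bh)=0)\to1$ but $Q\bh$ converges to a non-normal distribution.
\end{Proposition}

\begin{proof}
Choose $c>0$ so small that $a=c\sqrt\kappa/(N-1)\le D$ along the sequence. Let $s_i=Lx_{m_i}$ for one label $m_i\in E_i$. To $s_1$ add $ay$, where $y$ is the parity of the other $N-1$ edges of the first subgraph. The bounds on $\xi$ and $\Upsilon$ hold, and by \eqref{eq:parity},
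\[
 g(\beta)=L\sum_i\big(\sigma(L\beta)-X_{m_i}\big)+c\sqrt\kappa\,\big(\sigma(a\beta)-y\big).
\]
Thus $V=\kappa(L^2+c^2)/4$ and $H/\kappa\to L^2/4$. For each fixed $u$,
\[
 \frac{g(u/\sqrt\kappa)}{\sqrt\kappa}\xrightarrow{D}\frac{L^2u}{4}-\frac{LZ_1+c\rho}{2},
\]
where $\rho$ is a uniform sign independent of $Z_1$. Since $g$ is continuous and strictly increasing, it has a zero in $B_R$ with probability tending to one, and $\sqrt\kappa\,\bh\xrightarrow{D}2(LZ_1+c\rho)/L^2$. Hence $Q\bh\xrightarrow{D}(LZ_1+c\rho)/\sqrt{L^2+c^2}$. The fourth cumulant of this limit is not zero.
\end{proof}

\begin{Remark}
Suppose that $K\to\infty$ and \eqref{eq:new} fails. Then Proposition \ref{prop:threshold} applies along a subsequence, with $\kappa=K$, $N=\binom M2$ and $D=LM^C$. Its models satisfy the within-block part of all five assumptions of \cite[Theorem 4.19]{frx}. So \eqref{eq:new} is necessary and sufficient for these assumptions to guarantee asymptotic normality of the within-block estimator. In the same way, $M^{2+C}=o(K)$ is necessary and sufficient for the between-block estimator.
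\end{Remark}

\appendix

\section{Auxiliary results for Section \ref{sec:conc}}

We use \cite[Theorem 1.1(c)]{kr}, specialised to the norm of a sum of random vectors.

\begin{Theorem}[Klein and Rio]\label{thm:kr}
Let $U_i$ be finitely many independent centred vectors in a Euclidean space, with $\|U_i\|\le b$. Suppose that $\sum_i\E\langle u,U_i\rangle^2\le\tau^2$ for all unit vectors $u$. Then $T=\|\sum_iU_i\|$ satisfies
\[
 \Prob(T\ge\E T+x)\le\exp\Big(-\frac{x^2}{2\tau^2+4b\,\E T+3bx}\Big),\qquad x>0.
\]
\end{Theorem}

Take $x=\sqrt{(2\tau^2+4b\,\E T)t}+3bt$, which is at most $\tau\sqrt{2t}+\E T+4bt$. If $\E T^2\le\tau^2d$, it follows that with probability at least $1-e^{-t}$,
\begin{align}\label{eq:kr}
 T\le\tau\sqrt{6(d+t)}+4bt .
\end{align}

\begin{Lemma}\label{lem:tail}
Let $H\succeq\lambda I_d$ with $\lambda>0$, and put $\eta=D\sqrt{N/\lambda}$. The quantities in \eqref{eq:omega} satisfy the following.
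\begin{itemize}
\item[(i)] $\E S^2\le\Gamma d$, $\E\Xi^2\le\frac94ND^2d$ and $\Prob(\Omega^c)\le9d\eta^2$.
\item[(ii)] For $t>0$, with probability at least $1-2e^{-t}$,
\[
 S\le\sqrt{6\Gamma(d+t)}+\frac{4NDt}{\sqrt\lambda}\qquad\text{and}\qquad\frac{\Xi}{\sqrt\lambda}\le\frac32\Big(\sqrt{6\eta^2(d+t)}+4\eta^2t\Big).
\]
\item[(iii)] $\Prob(\Omega^c)\le2e^{d-1/(80\eta^2)}$ and $\E[\Xi^2\one_{\Omega^c}]\le200ND^2e^{d-1/(100\eta^2)}$.
\end{itemize}
\end{Lemma}

\begin{proof}
We have $\E S^2=\tr(H^{-1}V)\le\Gamma d$. Since $\tr\cG_i\le ND^2/4$, also $\cG_i^2\preceq(ND^2/4)\cG_i$. By independence,
\[
 \E\Phi^2\le\sum_i\E\tr\big(H^{-1/2}\cG_i^2H^{-1/2}\big)\le ND^2d/4 .
\]
Minkowski's and Markov's inequalities complete (i).

For $S$, apply \eqref{eq:kr} with $U_i=H^{-1/2}g_i$, $\tau^2=\Gamma$ and $b=ND/\sqrt\lambda$. For $\Phi$, take $U_i=(\cG_i-H_i)H^{-1/2}$ with the Frobenius norm and $b=ND^2/(2\sqrt\lambda)$. Here $\tau^2=ND^2/4$ is permitted, because for $\|A\|_F=1$,
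\begin{align*}
 \sum_i\E\langle A,\cG_iH^{-1/2}\rangle_F^2&=\sum_i\E\Big(\sum_{m\in E_i}w_m\langle z_m,AH^{-1/2}z_m\rangle\Big)^2\\
 &\le\frac{ND^2}4\sum_m\E\big[w_m\|AH^{-1/2}z_m\|^2\big]=\frac{ND^2}4 .
\end{align*}
Combining the two bounds and using $\Gamma\le N$ proves (ii).

For (iii) let $\alpha=1/(80\eta^2)$ and $x\ge1$. Part (ii) with $t=\alpha x-d$ gives $\Prob(2\Xi/\sqrt\lambda>x)\le2e^{d-\alpha x}$, which is trivial if $t\le0$. The case $x=1$ is the first claim. Integrating the tail and using $\lambda=80\alpha ND^2$,
\[
 \E[\Xi^2\one_{\Omega^c}]\le\frac\lambda4\Big(2e^{d-\alpha}+\int_1^\infty4xe^{d-\alpha x}dx\Big)=40ND^2e^{d-\alpha}\Big(\alpha+2+\frac2\alpha\Big).
\]
If $\alpha\ge1$, the last factor is at most $5e^{\alpha/5}$, which gives the second claim. If $\alpha<1$, the claim follows from (i).
\end{proof}

\section{Auxiliary results for Section \ref{sec:normal}}

Bounds of the following type are known; see \cite{bonis}. We include a proof to obtain an explicit constant for summands that are not identically distributed. The time-dependent truncation is taken from \cite{bonis}, and the use of symmetry to cancel the third-order term follows \cite{fk}.

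\begin{Lemma}\label{lem:clt}
Let $Y_1,\dots,Y_\kappa$ be independent, bounded and centred vectors in $\R^d$ whose sum $W$ has covariance $I_d$. Then
\[
 d_{W_1}(W,Z_d)\le7\Big(d\sum_i\E\|Y_i\|^4\Big)^{1/2}.
\]
\end{Lemma}

\begin{proof}
By mollification it suffices to consider smooth $1$-Lipschitz $h$ with bounded derivatives. Put $f_t(x)=\E h(e^{-t}x+\sqrt{1-e^{-2t}}Z_d)$. Then
\[
 \E h(Z_d)-\E h(W)=\int_0^\infty\Psi(t)\,dt,\qquad \Psi(t)=\E\big[\tr\nabla^2f_t(W)-\langle W,\nabla f_t(W)\rangle\big].
\]
Let $a=\sqrt{e^{2t}-1}$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give, for unit vectors $u$,
\[
 \|\nabla f_t\|\le e^{-t},\qquad\|\nabla^2f_t\|_F\le e^{-t}/a,\qquad|\partial_u^4f_t|\le\sqrt6\,e^{-t}/a^3 .
\]
Let $Y_i'$ be independent copies of the $Y_i$. Put $U_i=Y_i'-Y_i$, $\chi_i=\one\{\|U_i\|\le a\}$ and $\nu=\sum_i\E\|U_i\|^4$. Then
\[
 \E\langle W,\nabla f_t(W)\rangle=-\sum_i\E\langle U_i,\nabla f_t(W)\rangle .
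\]
Exchanging $Y_i$ and $Y_i'$ shows that $(W,U_i)$ and $(W+U_i,-U_i)$ have the same law. With $\varphi_i(y)=U_i^\top\nabla^2f_t(W+yU_i)U_i$, this gives
\[
 -\E\big[\chi_i\langle U_i,\nabla f_t(W)\rangle\big]=\frac12\E\Big[\chi_i\int_0^1\varphi_i(y)\,dy\Big],\qquad\E[\chi_i\varphi_i(0)]=\E[\chi_i\varphi_i(1)].
\]
The trapezoidal rule has error at most $\sup|\varphi_i''|/12$. Therefore
\[
 e^t|\Psi(t)|\le\E\Big\|\sum_i(1-\chi_i)U_i\Big\|+\frac1a\,\E\Big\|I_d-\frac12\sum_i\chi_iU_iU_i^\top\Big\|_F+\frac{\sqrt6}{24a^3}\sum_i\E\big[\chi_i\|U_i\|^4\big].
\]
The vectors $(1-\chi_i)U_i$ are independent and symmetric, so the first expectation is at most $\sqrt\nu/a$. Since $\frac12\sum_i\E[U_iU_i^\top]=I_d$, the second is at most $\frac12\sqrt\nu+\frac12\sum_i\E[(1-\chi_i)\|U_i\|^2]$. Hence
\[
 |\Psi(t)|\le\frac{e^{-t}}a\bigg(\frac32\sqrt\nu+\sum_i\E\Big[\frac12(1-\chi_i)\|U_i\|^2+\frac{\sqrt6}{24a^2}\chi_i\|U_i\|^4\Big]\bigg).
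\]
Now $e^{-t}a^{-1}dt=(1+a^2)^{-3/2}da$ is a probability measure on $(0,\infty)$ with density at most $1$. Integrating,
\[
 d_{W_1}(W,Z_d)\le\frac32\sqrt\nu+\Big(\frac12+\frac{\sqrt6}{24}\Big)\sum_i\E\|U_i\|^3\le2.4\sqrt{d\nu},
\]
because $\sum_i\E\|U_i\|^3\le\sqrt{2d\nu}$. Finally,
\[
 \E\|U_i\|^4=2\E\|Y_i\|^4+2(\E\|Y_i\|^2)^2+4\E\langle Y_i,Y_i'\rangle^2\le8\E\|Y_i\|^4,
\]
and $2.4\sqrt8<7$.
\end{proof}

\end{document}
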